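# Agreement and Disagreement Between Listeners in a Simple Model of Phonetic Category Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two people who hear the same speech need not sort it into the same phonemes. We ask how long they take to reach agreement in the $k$-means exemplar model of Goodman and Tupper, where memories decay at rate $\lambda$. We take two categories and sounds that are uniform on an $N$-dimensional ball. With probability tending to one as $\lambda\to0$, the listeners eventually classify every sound alike. The time this takes is of order $\lambda^{-2}$ for $N=2,3$, of order $\lambda^{-2}\log(1/\lambda)$ for $N=4$, and of order $\lambda^{-N/2}$ for $N\ge5$. We find its limit law for $N\le4$. From dimension four onward, common input can also drive nearly identical listeners apart, and we compute the fraction of sounds about which they then disagree.

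**Key words.** exemplar models, $k$-means clustering, random dynamical systems, synchronization by noise, critical dimension

**AMS subject classifications.** 91F20, 60J05, 60F05, 37H99

## 1. Introduction

In an exemplar model, a listener classifies a sound by comparing it with labeled memories of earlier sounds, and these memories fade with time [11]. The listener supplies the labels. Two members of a community may therefore hear exactly the same sounds and store them differently. Since communication depends on shared categories, it is natural to ask whether shared experience is enough to produce them.

Mathematical work on these models has addressed other questions. Tupper [13] studies sound merger, and Goodman and Tupper [6] study extinction when memory is limited. For a listener who never forgets, the relevant model is MacQueen's online $k$-means algorithm [10], whose convergence is studied further in [12].

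We use the model of [5], which adds exponential decay at rate $\lambda$ to MacQueen's algorithm. The same rule, applied to batches, updates the codebooks of vector-quantized autoencoders [14]. Goodman and Tupper prove that the category means fluctuate forever. They also give an autoregressive approximation for the perceptual boundary between two categories on an interval with uniform input. We replace the interval by a ball and give the same sounds to two listeners. We know of no earlier result on whether, or when, two such listeners agree.

Two effects compete. A sound that both listeners classify alike brings their memories closer. A sound that they classify differently changes the difference between their memories by an amount of order $\lambda$. If their perceptual boundaries meet at a small angle $\theta$, the second case has probability about $\theta/\pi$. We show that $\theta$ consequently moves like a squared Bessel process of dimension $N-2$, which reaches zero exactly when $N<4$.

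This kind of relative motion is known from rough random velocity fields. The reduction to a Bessel process and the resulting phase diagram are due to Gawędzki and Vergassola [4], E and Vanden-Eijnden [1], and Le Jan and Raimond [9]. At small separations our limit matches their gradient fields of Hölder exponent $1/2$ in dimension $N-1$. Synchronization by smooth noise is treated in [3], and on spheres in [2]. None of these works covers the exemplar model, which has discrete time, discontinuous updates and additional state variables.

A diffusion limit also cannot determine the agreement time by itself. For $N=3$ it leaves open whether zero absorbs or reflects, and for $N\ge4$ it never reaches zero. Our main task is to control the actual model down to angles of order $\lambda$, and then below them. We borrow two standard ideas: correcting a slow coordinate near a manifold of equilibria [7], and Lamperti's use of test functions for processes with small drift [8].

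Section 2 defines the model. Section 3 determines the agreement time. Section 4 computes how much the listeners disagree in the meantime.

## 2. The $k$-Means Exemplar Model with Two Listeners

Let $E$ be the closed unit ball in $\mathbb R^N$, where $N\ge2$ is fixed. The sounds $z_0,z_1,\dots$ are independent and uniform on $E$. A listener has distinct category means $x_1^n,x_2^n\in E$ with weights $w_1^n,w_2^n>0$. The sound $z_n$ goes to the category with the nearer mean. Ties have probability zero. If that category is $j$, then

$$w_j^{n+1}=\exp(-\lambda)w_j^n+1,\qquad w_j^{n+1}x_j^{n+1}=\exp(-\lambda)w_j^nx_j^n+z_n .$$

The other category keeps its mean, and its weight is multiplied by $\exp(-\lambda)$. We put $s_n=1$ if $j=1$ and $s_n=-1$ if $j=2$.

One coordinate of a sound has density $g(x)=g(0)(1-x^2)^{(N-1)/2}$ and variance $\sigma^2=1/(N+2)$. Let $r_*$ be the mean of its absolute value, and set

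$$\varepsilon=1-\exp(-\lambda),\qquad \beta=2g(0)=(N+1)r_*,\qquad \kappa=\beta r_*,\qquad \nu=\sigma^2/r_*^2 .$$

Since $r_*\le\sigma$, we have $\kappa<1$.

As in [5, Section 4], the listener starts at a centroidal Voronoi tessellation:

$$x_1^0=-x_2^0=r_*e_0,\qquad |e_0|=1,\qquad w_1^0=w_2^0=1/(2\varepsilon).$$

The total weight then stays equal to $1/\varepsilon$. A second listener, whose variables carry primes, starts in the same way from a unit vector $e_0'$ and hears the same sounds. Let $\theta_0\in(0,\pi/2]$ be the angle between the two initial boundaries. It may depend on $\lambda$.

The names of the categories are immaterial, so we define the *agreement time* by

$$T=\inf\{n\ge0:\ s_is_i'\text{ has the same value for all }i\ge n\}.$$

We describe a listener by the state $Z=(m,a,r,e)$, where

$$m=\varepsilon(w_1x_1+w_2x_2),\qquad a=\varepsilon(w_1-w_2),\qquad v=\tfrac12(1-a^2)(x_1-x_2)=re,\qquad |e|=1,\quad r>0 .$$

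Then $x_1=m+v/(1+a)$, $x_2=m-v/(1-a)$, and $v+am=\varepsilon(w_1x_1-w_2x_2)$. One step of the model becomes

$$m^+=m+\varepsilon(z-m),\qquad a^+=a+\varepsilon(s-a),\qquad v^+=(1-\varepsilon)\,[\,v+\varepsilon(s-a)(z-m)\,],\tag{2.1}$$

$$s=\operatorname{sgn}(e\cdot z-h),\qquad h=e\cdot m-\frac{ar}{1-a^2}.\tag{2.2}$$

The two listeners always have the same $m$. Exchanging a listener's labels changes the signs of $a$, $v$ and $s$. Finally,

$$\text{if } s=s',\ \text{ then } a-a' \text{ and } (v+am)-(v'+a'm) \text{ are multiplied by } 1-\varepsilon.\tag{2.3}$$

## 3. General Results for the Agreement Time

The angle between the boundaries will be governed by the operator

$$L=A(\theta)\frac{d^2}{d\theta^2}+(N-2)B(\theta)\frac d{d\theta},\qquad 0<\theta<\pi,$$

where

$$A(\theta)=1-\Big(1-\frac{2\theta}\pi\Big)\cos\theta+\frac2\pi\sin\theta,\qquad B(\theta)=\frac{\cos\theta-1+2\theta/\pi}{\sin\theta}.$$

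It is invariant under $\theta\mapsto\pi-\theta$. We extend functions on $(0,\pi/2]$ by this symmetry. Define

$$S(\theta)=\exp\Big((N-2)\int_\theta^{\pi/2}\frac BA\Big),\qquad \mathcal G\psi(\theta)=\int_\theta^{\pi/2}S(x)\int_x^{\pi/2}\frac{\psi}{AS}\;dx,\qquad G=\mathcal G1 .$$

Then $L\mathcal G\psi=\psi$. As $\theta\to0$ we have $A=4\theta/\pi+O(\theta^2)$ and $B=2/\pi+O(\theta)$, so $S\sim s_*\theta^{1-N/2}$ for some $s_*>0$. It follows that:

- $G(0)<\infty$ if $N\le3$;
- $G\sim\gamma\log(1/\theta)$ if $N=4$, where $\gamma=s_*\int_0^{\pi/2}(AS)^{-1}$;
- $G\asymp\theta^{2-N/2}$ if $N\ge5$.

Our main result is the following.

**Theorem 1.** *Let $\lambda\to0$.*

1. *If $N\in\{2,3\}$ and $\theta_0\to\theta_*\in[0,\pi/2]$, then $\nu\lambda^2T$ converges in distribution to the time at which the diffusion with generator $L$, started at $\theta_*$, reaches $\{0,\pi\}$. This time has mean $G(0)-G(\theta_*)$.*
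2. *If $N=4$ and $\log\theta_0/\log\lambda\to\varsigma\in[0,1]$, then $\nu\lambda^2T/(\gamma\log(1/\lambda))$ converges in distribution. The limit is $0$ with probability $\varsigma$, and is otherwise exponential with mean $1$.*
3. *If $N\ge5$ and $\theta_0/\lambda\to\infty$, then both $\lambda^{N/2}T$ and its reciprocal are bounded in probability.*

*Proof.* Theorem 3 below compares $T$ with a stopping time $\tau$ and gives the upper bound in Result 3. Corollary 1 gives the corresponding statements for $\tau$. Since $\varepsilon\sim\lambda$, these imply all three results. ∎

For a fixed initial angle, $\varsigma=0$ and the limit in Result 2 is exponential. For $N\ge5$ we determine the order of $T$ but not its limit law.

Below, $C$, $c$ and implied constants depend only on $N$ unless a subscript says otherwise. We take $\varepsilon$ small in terms of all other parameters. The change in one step is denoted by $\Delta$, and expectations in one-step estimates are conditional on the present state.

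We first show that each listener stays near the sphere of centroidal tessellations. Put $\delta=\varepsilon^{2/5}$ and $\xi=|m|+|a|+|r-r_*|$. Call the pair of listeners *calm* if $\xi,\xi'\le\delta$. Let $\zeta$ be the first time at which it is not calm.

On calm states, for fixed $s$, the increment of any smooth function of $Z$ is $\varepsilon$ times a smooth function of $(Z,z,\varepsilon)$. Moreover,

$$\mathbb Es=-2\int_0^hg,\qquad \mathbb E[sz]=r_*(1-h^2)^{(N+1)/2}e.\tag{3.1}$$

Together with (2.1), this gives

$$\begin{aligned}
&\mathbb E\Delta m=-\varepsilon m,\qquad \mathbb E\Delta a=\varepsilon(\mathbb Es-a),\qquad \mathbb Es-a=-(1-\kappa)a-\beta\,e\cdot m+O(\xi^2),\\
&\mathbb E\Delta v=\big[-\varepsilon(r-r_*)+O(\varepsilon\xi^2+\varepsilon^2)\big]e-\varepsilon(1-\varepsilon)(\mathbb Es-a)m,
\end{aligned}\tag{3.2}$$

where the bracket is a scalar.

**Lemma 1.** $\mathbf P(\zeta\le n)\le C(1+n)\exp(-c\varepsilon^{-1/5})$.

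*Proof.* Let $Q=\beta^2|m|^2/(1-\kappa)+a^2+(r-r_*)^2$, so that $Q\asymp\xi^2$. By (3.2) and $\Delta r=e\cdot\Delta v+O(\varepsilon^2)$, calm states satisfy

$$\mathbb E\Delta Q\le-c\varepsilon Q+C\varepsilon^2,\qquad |\Delta Q|\le C\varepsilon(\sqrt Q+\varepsilon).$$

For a small constant $c_0>0$ it follows that $\mathbb E\exp(c_0\Delta Q/\varepsilon)\le1-cQ+C\varepsilon$. Hence $\mathbb E\Delta\exp(c_0Q/\varepsilon)\le C\varepsilon$. Initially $Q=0$, and at time $\zeta$ one listener has $Q\ge c\delta^2$. Apply optional stopping and Markov's inequality to each listener. ∎

The direction $e$ has a drift of order $\varepsilon\xi^2$, which is too large to ignore. The next lemma removes it. Define

$$u=\frac{\tilde v}{|\tilde v|},\qquad \tilde v=v+\ell m,\qquad \ell=\alpha_1a+\alpha_2\,e\cdot m,\qquad \alpha_1=\frac{1-\kappa}{2-\kappa},\quad \alpha_2=\frac{\beta}{2(2-\kappa)} .$$

On calm states $u-e=O(\delta^2)$, and the derivatives of $u-e$ in $(a,r,e)$ are $O(\delta)$. Write $\Pi_u$ for the projection orthogonal to $u$.

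**Lemma 2.** *On calm states,*

$$\Delta u=\frac{\varepsilon}{r_*}s\,\Pi_uz+O(\varepsilon\delta),\qquad \mathbb E\Delta u=-\frac{N-1}2\nu\varepsilon^2u+O(\varepsilon^{11/5}).$$

*Proof.* We have $\Delta\tilde v=\varepsilon(sz-r_*e)+O(\varepsilon\delta)$ and

$$\Delta u=\frac{\Pi_u\Delta\tilde v}{|\tilde v|}-\frac{(u\cdot\Delta\tilde v)\,\Pi_u\Delta\tilde v}{|\tilde v|^2}-\frac{|\Pi_u\Delta\tilde v|^2}{2|\tilde v|^2}\,u+O(\varepsilon^3).$$

This proves the first claim.

The label $s$ depends only on $e\cdot z$, and $\mathbb E[\Pi_ez\mid e\cdot z]=0$. So the second term has mean $O(\varepsilon^2\delta)$. The third term gives the stated drift, up to $O(\varepsilon^2\delta)$. It remains to show that $\Pi_u\mathbb E\Delta\tilde v=O(\varepsilon^{11/5})$.

By (3.2), $\mathbb E\Delta e=O(\varepsilon\delta^2)$. Therefore

$$\mathbb E\Delta\ell=\varepsilon\big[\alpha_1(\mathbb Es-a)-\alpha_2\,e\cdot m\big]+O(\varepsilon\delta^2).$$

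Also $\mathbb E[\Delta\ell\,\Delta m]=\varepsilon^2\mathbb E[(\alpha_1s+\alpha_2e\cdot z)z]+O(\varepsilon^2\delta)$, and the leading term is parallel to $e$. Using $\Pi_ue=O(\delta^2)$, we obtain

$$\Pi_u\mathbb E\Delta\tilde v=\varepsilon\big[(\alpha_1-1)(\mathbb Es-a)-\alpha_2\,e\cdot m-\ell\big]\Pi_um+O(\varepsilon\delta^3+\varepsilon^2\delta).$$

By (3.2) the bracket equals

$$[(1-\alpha_1)(1-\kappa)-\alpha_1]\,a+[(1-\alpha_1)\beta-2\alpha_2]\,e\cdot m+O(\delta^2).$$

Both coefficients vanish, and $\varepsilon\delta^3=\varepsilon^{11/5}$. ∎

We now compare the listeners. At each time, label the second listener's categories so that the angle $\theta$ between $u$ and $u'$ is at most $\pi/2$. At time zero this is the angle $\theta_0$. Put

$$y=u-u',\quad \omega=(a-a',\,r-r'),\quad \eta=|\omega|,\quad d=\theta+\eta,\quad X=\theta/\varepsilon,\quad H=\eta/\varepsilon .$$

On calm states,

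$$d\asymp|Z-Z'|\asymp|a-a'|+|v-v'|,\qquad |h-h'|\le C(\delta\theta+\eta).$$

Increments of $y$ and $\omega$ are computed with the labels held fixed during the step. No relabeling is needed after a step from $\theta\le\pi/4$.

Let $\Omega=\{z:s\ne s'\}$ be the set of disputed sounds. We compare it with the double wedge $\Omega_0=\{z:(u\cdot z)(u'\cdot z)<0\}$, which has probability $\theta/\pi$. When $\theta$ is small these two sets can be nearly disjoint, so we must first move one onto the other.

**Lemma 3.** *Let $\varphi$ and its Lipschitz constant be $O(1)$ on the ball of radius $2$. On calm states,*

$$\mathbb E[\varphi(z)1_\Omega]=\mathbb E[\varphi(z)1_{\Omega_0}]+O(\delta\theta+\eta).$$

*In particular, $\mathbf P(\Omega)\le Cd$.*

*Proof.* Choose a rotation $\mathcal O$ with $\mathcal Oe=u$ and $\|\mathcal O-I\|\le C\delta^2$. Set $\tilde z=\mathcal O(z-he)$. Then

$$e\cdot z-h=u\cdot\tilde z,\qquad e'\cdot z-h'=\mathcal Oe'\cdot\tilde z+(h\,e\cdot e'-h').$$

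Here $h\,e\cdot e'-h'=O(\delta\theta+\eta)$, and

$$\mathcal Oe'-u'=(\mathcal O-I)(e'-e)+(u-e)-(u'-e')=O(\delta d).$$

In the variable $\tilde z$, the set $\Omega$ therefore coincides with $\Omega_0$ outside a slab of width $O(\delta\theta+\eta)$.

The change of variable preserves volume and moves points of $E$ by $O(\delta)$. It thus changes $\varphi$ by $O(\delta)$, and changes the domain only within a spherical shell of thickness $O(\delta)$. Since $\Omega_0$ is a cone containing a fraction $\theta/\pi$ of all directions, both changes contribute $O(\delta\theta)$. ∎

Off $\Omega$, the increments of $y$ and $\omega$ are $O(\varepsilon d)$ by smoothness. Hence

$$|\Delta y|+|\Delta\omega|\le C\varepsilon,\qquad \mathbb E\big(|\Delta y|+|\Delta\omega|\big)\le C\varepsilon d.\tag{3.3}$$

Let $K$ be a large constant. The *tube* is the set of calm states with $X>K$ and $H\le X^{4/5}$. The following lemma shows that in the tube the angle behaves like the diffusion, with an error that decays as a power of $X$.

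**Lemma 4.** *Let $F$ be symmetric about $\pi/2$, with $F''$ locally Lipschitz. Suppose the state is in the tube, and $|F^{(j)}|\le M\theta^{1-j}$ almost everywhere on $[\theta/2,3\theta/2]$ for $j=1,2,3$. Then*

$$\mathbb E\Delta F(\theta)=\nu\varepsilon^2\big(LF(\theta)+O(MX^{-1/5})\big).$$

*Proof.* By Lemma 2, $\Delta y/\varepsilon$ differs by $O(\delta)$ from $(s\Pi_uz-s'\Pi_{u'}z)/r_*$. Both are $O(d+1_\Omega)$, so their second moment matrices differ by $O(\delta d)$.

The tensor square of $s\Pi_uz-s'\Pi_{u'}z$ has the form $\varphi_0(z)+\varphi(z)1_\Omega$, with $\varphi_0$ and $\varphi$ quadratic in $z$. Put $V=\operatorname{sgn}(u\cdot z)\Pi_uz$, and define $V'$ likewise. Lemmas 2 and 3 give

$$\mathbb E[\Delta y^{\otimes2}]=\frac{\varepsilon^2}{r_*^2}\mathbb E[(V-V')^{\otimes2}]+O\big(\varepsilon^2(\delta\theta+\eta)\big),\qquad \mathbb E\Delta y=-\frac{N-1}2\nu\varepsilon^2y+O(\varepsilon^{11/5}).\tag{3.4}$$

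Regard $F$ as a function of $y$ through $|y|=2\sin(\theta/2)$. By symmetry, relabeling does not affect its value. For large $K$, its $j$th derivatives are $O(M\theta^{1-j})$ throughout the range of one step. Expand to second order, using $\mathbb E|\Delta y|^3\le C\varepsilon^3\theta$ from (3.3). The remainder and the errors in (3.4) contribute at most

$$CM\varepsilon^2\big(\varepsilon^{1/5}+\eta/\theta+\varepsilon/\theta\big)\le CM\varepsilon^2X^{-1/5}.$$

It remains to identify the main term. Let $\chi$ and $\chi'$ be the components of $V$ and $V'$ along the equally oriented unit tangents at $u$ and $u'$ to the great circle through them. Then $\mathbb E\chi^2=\mathbb E\chi'^2=\sigma^2$. The projection of $z$ onto the plane of that circle has a uniform polar angle and mean square $2\sigma^2$. Therefore

$$\mathbb E\chi\chi'=\sigma^2\cos\theta-\frac{4\sigma^2}{\pi}\int_{-\theta/2}^{\theta/2}\cos\big(x-\tfrac\theta2\big)\cos\big(x+\tfrac\theta2\big)\,dx=\sigma^2(1-A).$$

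Each of the other $N-2$ coordinates contributes $\sigma^2(1-2\theta/\pi)$ to $\mathbb E[V\cdot V']$.

The main terms of (3.4) thus give $\cos\theta=1-|y|^2/2$ the drift

$$\frac{\varepsilon^2}{r_*^2}\Big(\mathbb E[V\cdot V']-(N-1)\sigma^2\cos\theta\Big)=-\nu\varepsilon^2\big(A\cos\theta+(N-2)B\sin\theta\big).$$

Since $y\cdot(V-V')=\pm(\chi-\chi')\sin\theta$, they give it the variance $2\nu\varepsilon^2A\sin^2\theta$. These two quantities determine the second-order operator, and they are those of $\nu\varepsilon^2L$. ∎

To use Lemma 4 we need to know that the process enters the tube and tends to remain in it. For a constant $K_0=K_0(N)$ chosen in the next proof, call a calm state *settled* if $H\le K_0(1+X)^{3/5}$. For large $K$, every settled state with $X>K$ lies in the tube.

**Lemma 5.** *Start from a calm state. Let $\tau_1$ be the first time at which the state is settled, or $\zeta$ if that comes first. Then*

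$$\mathbf P(\tau_1>n)\le H_0^2\exp(-c\varepsilon n),\qquad \mathbb E(X+H)_{n\wedge\tau_1}\le(X_0+H_0)\exp(C\varepsilon n).$$

*Proof.* By (3.1) and (2.2), the function $\mathbb Es-\kappa a$ has derivatives $O(\delta)$ in $(a,r,e)$. Next,

$$\Delta r=\varepsilon\big[-r+(s-a)\,e\cdot(z-m)\big]+\varepsilon^2Y,$$

where $Y$ is smooth for fixed $s$. By (3.1), the mean of $(s-a)\,e\cdot(z-m)$ also has derivatives $O(\delta)$ in $(a,r,e)$. By Lemma 3, $\mathbb E|Y-Y'|\le Cd$. Consequently

$$\mathbb E\Delta\omega=-\varepsilon\operatorname{diag}(1-\kappa,1)\,\omega+O(\varepsilon\delta d).\tag{3.5}$$

Because $X\le\pi/(2\varepsilon)$, we have $\delta X\le CX^{3/5}$. So (3.3) and (3.5) give

$$\mathbb E\Delta H^2\le\varepsilon\big(-cH^2+C(1+X)^{6/5}\big).$$

Calm states have $H\le C\varepsilon^{-3/5}$. We can therefore choose $K_0$ so that every calm unsettled state has $\theta\le\pi/4$, $H\ge1$ and $\mathbb E\Delta H^2\le-c\varepsilon H^2$. This proves the first bound. The second follows from (3.3). ∎

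Let $\tau$ be the first time at which the state is outside the tube. We call the exit a *breakout* if $\tau<\zeta$ and $X_\tau>K$. In that case $H_\tau>X_\tau^{4/5}$. If the process starts in the tube, then $X_\tau\ge K/2$ by (3.3).

**Lemma 6.** *Start from a settled state with $X>K$. Then $\tau<\infty$ almost surely, a breakout has probability at most $C/K$, and for $M>K$,*

$$\mathbf P(\tau<\zeta,\ X_\tau\ge M)\le C/M .$$

*Proof.* Let $U=(\varepsilon/\sin\theta)^p$. On $(0,\pi/2]$ we have $A\ge(2/\pi)\sin\theta$ and $|B|\le C\cos\theta$. Thus

$$LU\ge\frac{p\,\varepsilon^p}{\sin^{p+1}\theta}\Big[\frac2\pi\big((p+1)\cos^2\theta+\sin^2\theta\big)-C\cos\theta\Big].$$

Fix an integer $p=p(N)\ge1$ for which the bracket is bounded below by a positive constant. For large $K$, Lemma 4 gives

$$\mathbb E\Delta U\ge c\varepsilon X^{-p-1}$$

in the tube. As $U$ is bounded up to time $\tau$, this shows that $\tau<\infty$.

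Put $q=5(p+2)$ and $J=H^{2q}X^{-7q/5}$. Consider a state in the tube with $\theta\le\pi/4$, and expand $J$ in the variables $(\omega/\varepsilon,\,y/\varepsilon)$.

- Their increments are $O(1)$, with second moments $O(\varepsilon X)$.
- Their means are given by (3.5) and by $\mathbb E\Delta y/\varepsilon=O(\varepsilon)$.
- Since $H\le X$, the second derivatives of $J$ are $O\big((1+H)^{2q-2}X^{-7q/5}\big)$.

Hence, by Young's inequality,

$$\mathbb E\Delta J\le\varepsilon X^{-7q/5}\big[-cH^{2q}+C(1+H)^{2q-1}X^{3/5}+C(1+H)^{2q-2}X\big]\le C\varepsilon X^{-q/5}.$$

If instead $\theta>\pi/4$, then $H^+\le C\varepsilon^{-3/5}$ under either labeling, so $J^+\le C\varepsilon^{q/5}$. In both cases $\mathbb E\Delta J\le C\varepsilon X^{-p-1}$.

It follows that $J-C_1U$ is a supermartingale up to time $\tau$, for a suitable $C_1=C_1(N)$. Since $J_0\le CK^{-q/5}$ and $U\le CK^{-p}$, we get $\mathbb EJ_\tau\le CK^{-p}$. At a breakout $J_\tau\ge X_\tau^{q/5}$, and Markov's inequality gives both bounds. ∎

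We can now compute the Laplace transform of $\tau$. Set

$$G_*=\begin{cases}1,&N\le3,\\ G(K\varepsilon),&N\ge4,\end{cases}\qquad t=\frac{G_*}{\nu\varepsilon^2},\qquad \Phi=\sum_{j\ge0}\Big(\frac{\mu}{G_*}\Big)^j\mathcal G^j1\quad(\mu>0).$$

The function $\Phi$ decreases on $(0,\pi/2]$ and solves $L\Phi=(\mu/G_*)\Phi$. Induction gives $\mathcal G^j1\le G^j/j!$, so

$$1+\mu G/G_*\le\Phi\le\exp(\mu G/G_*).\tag{3.6}$$

In particular, $\Phi\le\exp(C\mu)$ for $\theta\ge K\varepsilon/2$.

If $N\ge4$, then $G/(AS)$ is integrable on $(0,\pi/2)$, and so $\mathcal GG\le CG$. Since $G_*\to\infty$, it follows that, uniformly in $\theta$,

$$\Phi=1+(1+o(1))\,\mu G/G_*\qquad(N\ge4).\tag{3.7}$$

**Theorem 2.** *Fix $\mu>0$ and a large $K$. Uniformly over settled initial states with $X>K$,*

$$\Big|\mathbb E\big[\exp(-\mu\tau/t)\Phi(\theta_\tau)\big]-\Phi(\theta_0)\Big|\le o(1)+1_{\{N\ge5\}}\,C\mu\exp(C\mu)K^{-1/5}.$$

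*Proof.* Let $n_*=\max(1/2,\,N/2-1)$ and $\alpha=n_*+1/5$. We have $|G'|\le C\theta^{-n_*}$ and $|\Phi'|\le(\mu/G_*)\Phi|G'|$. The differential equation for $\Phi$ then bounds $\Phi''$ and $\Phi'''$. So Lemma 4 applies with $M=C(\mu/G_*)\exp(C\mu)\theta^{-n_*}$, and gives

$$\mathbb E\Delta\Phi=\frac\mu t\,\Phi+O\Big(\frac{\mu\exp(C\mu)}{G_*}\,\varepsilon^{11/5}\theta^{-\alpha}\Big).\tag{3.8}$$

To sum the errors, let $R(\theta)=\int_\theta^{\pi/2}\cos x\,(\sin x)^{-\alpha}dx\ge0$. As $\theta\to0$,

$$LR\sim\frac2\pi(2\alpha-N+2)\,\theta^{-\alpha},$$

and the coefficient is positive. For large $K$, Lemma 4 therefore gives $\mathbb E\Delta R\ge\varepsilon^2(c\theta^{-\alpha}-C)$ in the tube. Summation by parts yields

$$\varepsilon^2\,\mathbb E\sum_{n<\tau}\exp(-\mu n/t)\,\theta_n^{-\alpha}\le C\big(G_*/\mu+R(K\varepsilon/2)\big).$$

Now sum the increments of $\exp(-\mu n/t)\Phi(\theta_n)$ over $n<\tau$ and use (3.8). The quantity in the theorem is at most

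$$C\exp(C\mu)\,\varepsilon^{1/5}\big(1+\mu R(K\varepsilon/2)/G_*\big)+O_\mu(1/t).$$

For $N\le3$ the function $R$ is bounded. For $N\ge4$,

$$\varepsilon^{1/5}R(K\varepsilon/2)\le CK^{-1/5}(K\varepsilon)^{2-N/2}.$$

After division by $G_*$, this tends to zero if $N=4$ and is at most $CK^{-1/5}$ if $N\ge5$. ∎

Once the angle is of order $\varepsilon$, the diffusion no longer describes the listeners, and the contraction (2.3) takes over. Two lemmas cover this range.

**Lemma 7.** *Start from a calm state with $X+H\le M$. With probability at least $c_M>0$, no sound is disputed before $\zeta$. The probability that the first dispute occurs before $\zeta$ and after time $x/\varepsilon$ is at most $C_M\exp(-x)$. Just after a first dispute that occurs before $\zeta$, we have $X+H\le C_M$.*

*Proof.* Until the first dispute, (2.3) gives $d_n\le CM\varepsilon(1-\varepsilon)^n$. By Lemma 3, the conditional probability of a dispute at step $n$ has a bound of the same form. The first claim follows from

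$$\prod_{n\ge0}\big(1-CM\varepsilon(1-\varepsilon)^n\big)\ge\exp(-2CM).$$

The second follows by summing the bounds, and the third follows from (3.3). ∎

The listeners do not stay calm forever, so Lemma 7 does not yet give permanent agreement. The next lemma makes no assumption of calmness. Put $n_0=\lceil\varepsilon^{-N-1}\rceil$.

**Lemma 8.** *From any pair of states with the same $m$, the probability that $s_n=s_n'$ for all $n<n_0$, but not for all $n$, is at most $\exp(-c/\varepsilon)$.*

*Proof.* Fix $n\ge n_0$ and put $\rho=(1-\varepsilon)^{n/8}$. The label $s$ is the sign of

$$\psi(z)=(1-a^2)\,v\cdot(z-m)+a|v|^2 .$$

By (2.3), a first dispute at time $n$ forces $|\psi_n(z_n)|\le C\rho^8$. This event concerns only the first listener, and we bound its probability in three steps.

*The weights are not too small.* The midpoint of $x_1$ and $x_2$ is a convex combination of $m$ and the mean of the lighter category, with coefficient at least $1/2$ on $m$. Its norm is therefore at most $(1+|m|)/2$. With probability $2^{-N}$ a sound has norm at most $1/2$. After such a sound, $|m|\le1-\varepsilon/2$, so each cell contains half of a ball of radius $\varepsilon/4$.

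Thus a specified label occurs in any two consecutive steps with conditional probability at least $c\varepsilon^N$. Except with probability $C\exp(-c\varepsilon^Nn)$, both labels occur among steps $n-\lfloor n/8\rfloor,\dots,n-2$. In that case $1-|a_{n-1}|$ and $1-|a_n|$ are at least $\varepsilon\rho$.

*The means are not too close.* Suppose $1-|a_{n-1}|\ge\varepsilon\rho$. By (2.1), for each value of $s_{n-1}$ the event $|v_n|\le\rho^2$ confines $z_{n-1}$ to a ball of radius $C\rho/\varepsilon^2$. Its conditional probability is at most $C\rho/\varepsilon^2$.

*The sound is not too near the boundary.* If $1-|a_n|\ge\varepsilon\rho$ and $|v_n|>\rho^2$, then $|\nabla\psi_n|\ge\varepsilon\rho^3$. The event $|\psi_n(z_n)|\le C\rho^8$ then has conditional probability at most $C\rho^5/\varepsilon$.

Summing the three bounds over $n\ge n_0$ proves the lemma. ∎

We now have what we need to compare $T$ with $\tau$. We return to the initial conditions of Section 2, which are settled because $H_0=0$.

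**Theorem 3.** *Fix a large $K$. Then $\tau\le T+\lceil2\varepsilon^{-1}\log(1/\varepsilon)\rceil$, and $T/t$ is bounded in probability. If $N\le4$, then $(T-\tau)/t\to0$ in probability.*

*Proof.* Let $n=T+\lceil2\varepsilon^{-1}\log(1/\varepsilon)\rceil$. By (2.3), either $\zeta\le n$ or $\theta_n\le C\varepsilon^2$. In both cases $\tau\le n$.

For the remaining claims, divide time into rounds and stop everything at $\zeta$. Each round has up to three stages.

1. Wait until the state is settled.
2. If $X>K$, wait until the state leaves the tube. A breakout ends the round.
3. Now $X\le K$ and $H\le CK$. Wait until a sound is disputed, which ends the round, or until $n_0$ sounds in a row have been undisputed.

Call a round *final* if it is stopped by $\zeta$ or by $n_0$ undisputed sounds. By Lemmas 5, 6 and 7, each round is final with conditional probability at least $c_K>0$. The number of rounds is therefore bounded in probability.

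We next bound the lengths of the stages, uniformly over their initial states. Stage 1 lasts $O(\varepsilon^{-1}\log(1/\varepsilon))$ steps in probability, by Lemma 5. A Stage 3 that ends in a dispute lasts $O(1/\varepsilon)$ steps in probability, by Lemma 7. Both are $o(t)$.

For Stage 2, write $\hat\tau$ for its length and $\hat\theta$ for its initial angle. Theorem 2 and the monotonicity of $\Phi$ give

$$\mathbb E\exp(-\mu\hat\tau/t)\ge\frac{\Phi(\hat\theta)-o(1)-1_{\{N\ge5\}}C\mu\exp(C\mu)}{\Phi(K\varepsilon/2)}.\tag{3.9}$$

For $\mu\le1$ the right side is at least $1-C\mu-o(1)$, by (3.6). So $\hat\tau/t$ is bounded in probability.

Let $T'$ be the start of Stage 3 in the final round, or $\zeta$ if that stage is not reached. We have shown that $T'/t$ is bounded in probability. Lemma 1 gives $\mathbf P(\zeta\le T'+n_0)\to0$. Apply Lemma 8 at every starting time up to $\varepsilon^{-N}$, with both labelings. A union bound gives $\mathbf P(T>T')\to0$. Hence $T/t$ is bounded in probability.

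Finally, let $N\le4$. The first Stage 2 ends at $\tau$. By Lemma 6 and (3.3), $X+H$ is then bounded in probability on $\{\tau<\zeta\}$. Lemmas 5, 6 and 7 preserve this property from each stage to the next.

If $\hat\theta/\varepsilon$ is bounded, the right side of (3.9) tends to $1$. For $N\le3$ this follows from the continuity of $\Phi$ at $0$, and for $N=4$ it follows from (3.7). So every later Stage 2 lasts $o(t)$ steps in probability. Thus $(T'-\tau)/t\to0$ in probability, and the first claim supplies the matching lower bound on $T$. ∎

It remains to read off the law of $\tau$ from Theorem 2.

**Corollary 1.** *Results 1 and 2 of Theorem 1 hold with $\tau$ in place of $T$. If $N\ge4$ and $G(\theta_0)/G(\lambda)\to0$, then for every $\gamma_0>0$ and all sufficiently large $K$ there is $x>0$ such that*

$$\limsup_{\lambda\to0}\mathbf P(\tau\le xt)\le\gamma_0 .$$

*Proof.* Let $N\le4$. If $\theta_0\le K\varepsilon$, then $\tau=0$, which agrees with the claimed limits. Otherwise $X_\tau\ge K/2$, and $X_\tau$ is bounded in probability on $\{\tau<\zeta\}$. Also $\mathbb E\exp(-\mu\zeta/t)\to0$ by Lemma 1. Theorem 2 therefore gives

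$$\mathbb E\exp(-\mu\tau/t)=\frac{\Phi(\theta_0)}{\Phi(K\varepsilon)}+o(1).$$

For $N\le3$ this tends to $\Phi(\theta_*)/\Phi(0)$. The functions $G$ and $\Phi$ are bounded, with $LG=1$ and $L\Phi=\mu\Phi$. By Itô's formula, the exit time of the diffusion from $(0,\pi)$ has mean $G(0)-G(\theta_*)$ and Laplace transform $\Phi(\theta_*)/\Phi(0)$.

For $N=4$, (3.7) gives the limit

$$\frac{1+\mu\varsigma}{1+\mu}=\varsigma+\frac{1-\varsigma}{1+\mu},$$

which is the transform of the stated mixture.

Under the last hypothesis, (3.6) gives $\Phi(\theta_0)\to1$, and also $\Phi(\theta_\tau)\ge1+\mu$ whenever $X_\tau\le K$. Theorem 2 and Lemmas 1 and 6 then give

$$\limsup_{\lambda\to0}\mathbb E\exp(-\mu\tau/t)\le\frac1{1+\mu}+C_\mu K^{-1/5}.$$

Since $\mathbf P(\tau\le t/\mu)\le3\,\mathbb E\exp(-\mu\tau/t)$, it suffices to choose first $\mu$ and then $K$ large. ∎

## 4. A Simple Formula for the Level of Disagreement

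Theorem 1 says when disagreement ends. We now ask how severe it is while it lasts. Let $D_n\in[0,1/2]$ be the fraction of $E$ that the listeners classify differently at time $n$, under the better of the two matchings of their labels. Initially $D_0=\theta_0/\pi$.

For $N\le3$, listeners with $D_0\to0$ agree after $o(\lambda^{-2})$ sounds, by Theorem 1. In higher dimensions a small initial difference can instead grow to a level that does not depend on its size. For $N\ge4$, define

$$\bar\theta=\int_0^{\pi/2}\frac{\theta\,d\theta}{A(\theta)S(\theta)}\Big/\int_0^{\pi/2}\frac{d\theta}{A(\theta)S(\theta)}\ \in(0,\pi/2).$$

**Theorem 4.** *Let $\lambda\to0$, and let $n=n(\lambda)$ satisfy $\lambda^2n\to\infty$. Suppose that either*

- *$N=4$, $\log\theta_0/\log\lambda\to0$ and $n=o(\lambda^{-2}\log(1/\lambda))$, or*
- *$N\ge5$, $\theta_0/\lambda\to\infty$ and $n=o(\lambda^{-N/2})$.*

*Then $n^{-1}\sum_{i<n}D_i\to\bar\theta/\pi$ in probability.*

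*Proof.* On calm states, Lemma 3 gives $D=\theta/\pi+O(\delta)$. Define $\Psi$ on $(0,\pi/2]$, up to a constant, by

$$\Psi'(\theta)=S(\theta)\int_0^\theta\frac{x-\bar\theta}{A(x)S(x)}\,dx .$$

Then $L\Psi=\theta-\bar\theta$. The choice of $\bar\theta$ gives $\Psi'(\pi/2)=0$, so the symmetric extension has a locally Lipschitz second derivative. The asymptotics of $A$ and $S$ show that $\Psi'$ is bounded. The differential equation then gives $|\Psi^{(j)}|\le C\theta^{1-j}$ for $j=2,3$.

By Lemma 4, in the tube,

$$\mathbb E\Delta\Psi=\nu\varepsilon^2\big(\theta-\bar\theta+O(K^{-1/5})\big).$$

The function $\Psi$ is bounded and its increments are $O(\varepsilon)$. Hence the martingale part of $\Psi(\theta_{n\wedge\tau})$ has variance $O(\varepsilon^2n)$, and

$$\mathbb E\Big|\frac1n\sum_{i<n\wedge\tau}(\theta_i-\bar\theta)\Big|\le C\Big(\frac1{\varepsilon^2n}+\frac1{\sqrt{\varepsilon^2n}}+K^{-1/5}\Big).$$

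For each fixed $K$ we have $n=o(t)$. By Corollary 1, $\limsup_{\lambda\to0}\mathbf P(\tau\le n)$ tends to zero as $K\to\infty$. Letting $\lambda\to0$ and then $K\to\infty$ proves the theorem. ∎

For example, take $N\ge5$ and two listeners who initially disagree about a fraction $\lambda\log(1/\lambda)$ of all sounds. They hear identical input, and every sound they classify alike contracts the difference between their memories. Nevertheless, their average disagreement rises to the fixed fraction $\bar\theta/\pi$, and they need on the order of $\lambda^{-N/2}$ sounds to reach lasting agreement.

These results use the rotational symmetry of the ball, which supplies a continuum of equally good perceptual boundaries. They do not address densities with isolated centroidal tessellations, or more than two categories.
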